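\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\eps{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\Rg}{Rg}
\DeclareMathOperator{\Ker}{Ker}

\title[The monotone scheme without coercivity]{Convergence of the monotone scheme for nonconvex nonsmooth optimization without coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the monotone scheme of Ghilli and Kunisch for least squares problems with a concave penalty of a linear transform of the unknown. Its cluster points were known to be stationary for a regularized problem, under rank conditions that give coercivity. We remove these conditions. For every penalty definable in an o-minimal structure, and for arbitrary matrices and data, the whole sequence has finite length, although the weights may vanish and the linear systems may be singular. For SCAD and MCP with fixed regularization the convergence is always linear. With an explicit continuation rule, the iterates for the $\ell^\tau$, SCAD and MCP penalties converge to a stationary point of the original nonsmooth problem.
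\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimization of a least squares term $\frac12|Ax-b|_2^2$ plus a nonsmooth concave penalty applied to the components of $\Lambda x$. Standard penalties are the $\ell^\tau$ quasi-norm, the smoothly clipped absolute deviation (SCAD) \cite{FL} and the minimax concave penalty (MCP) \cite{CHZ}. The operator $\Lambda$ is the identity in variable selection, a discrete gradient in imaging, and the jump across a crack in cohesive fracture models.

Building on \cite{KI}, Ghilli and Kunisch \cite{GK} regularize the penalty near the origin with a parameter $\eps$ and solve a sequence of reweighted least squares problems. Their main result \cite[Theorem 2.3]{GK} states that, for fixed $\eps$, the regularized functional decreases and every cluster point satisfies its optimality condition. It relies on coercivity. For SCAD and MCP this means that $A$ must be injective, which excludes every underdetermined problem; they point out this obstacle in the remark after their Theorem 2.2. The theorem also leaves open whether the sequence converges, and it does not cover the continuation $\eps\to0$ used in their computations.

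The difficulty with SCAD and MCP is that they are constant for large arguments. The sublevel sets can then be unbounded. The weights can vanish or approach zero, so that the system matrices change rank and have no uniform lower bound even on their ranges. During continuation other weights tend to infinity.

We prove convergence in spite of these degeneracies, with no condition on $A$, $\Lambda$ or $b$. We add no proximal term or damping; when a linear system has several solutions, we take the one nearest to the current iterate. Theorem \ref{thmmon} gives the conclusions of \cite[Theorem 2.3]{GK} without coercivity. Our main result, Theorem \ref{thmmain}, shows for definable penalties that the whole sequence has finite length, both for fixed $\eps$ and under continuation, and gives a linear rate for SCAD and MCP with fixed $\eps$. Corollary \ref{coralg} gives a continuation rule for which the limit is stationary for the original problem. The main new point is that the sign pattern of the normal equations controls the step in those directions which the weights no longer control (Lemmas \ref{lemstep} and \ref{lemlength}).

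We now describe the closest earlier results. The scheme is a half-quadratic method \cite{GR}. For fixed smoothing, convergence of the whole sequence for such methods has been derived from the Kurdyka--\L ojasiewicz (KL) inequality in \cite{CJPT,ODBP,ZSC}; see \cite{ZQGZ} for the $\ell^\tau$ penalty with an operator $\Lambda$. These analyses follow the pattern of \cite{ABS}. They need bounded iterates and a decrease proportional to the squared step, which are supplied by hypotheses such as coercivity and uniformly convex subproblems, or by a proximal term. The monotone scheme was extended in \cite{GLR} to variable exponents in sequence spaces, again with a statement on cluster points and without SCAD and MCP. For the $\ell^\tau$ penalty with $\Lambda=I$ and vanishing smoothing, cluster points are treated in \cite{Lu}, and whole-sequence convergence of reweighted $\ell^1$ methods in \cite{WZW}. Recently Tao \cite{Tao} and Xu, Li and Pong \cite{XLP} proved whole-sequence convergence for first order methods with variable smoothing. They allow nonsummable schedules, but work on a compact set, or with bounded iterates and a weakly convex functional. We know of no earlier convergence theorem for the undamped scheme that covers SCAD or MCP with arbitrary $A$ and $\Lambda$, even for fixed $\eps$.

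Several of our tools come from elsewhere. The bound on weighted least squares solutions is due to Dikin \cite{Dik}, Stewart \cite{Ste} and Todd \cite{Tod}, and Lemma \ref{lemsign} is a form of the sign argument behind it. The induction in Lemma \ref{lembdd} is in the spirit of Meshulam's theorem on products of projections \cite{Mes}. Lemma \ref{lemKL} adapts Kurdyka's argument \cite{Kur} to a degenerate metric, with the smoothing parameter treated as a variable as in \cite{Tao,WZW}.

Section \ref{sec2} contains the assumptions (subsection \ref{ssass}), existence of minimizers (subsection \ref{ssex}), the scheme and its monotonicity (subsection \ref{ssmon}), and the main theorem (subsection \ref{ssconv}). Section \ref{sec3} treats concrete continuation strategies.

\section{Existence and convergence of the monotone algorithm}\label{sec2}

\subsection{Assumptions}\label{ssass}
Let $A\in\R^{m\times n}$, $\Lambda\in\R^{r\times n}$ and $b\in\R^m$ be arbitrary. The problem is
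\begin{equation}\label{prob}
\min_{x\in\R^n}J(x)=\frac12|Ax-b|_2^2+\sum_{i=1}^r\phi((\Lambda x)_i).
\end{equation}
We always assume (H) below, which is \cite[(H)(i)--(iii)]{GK} with the zero penalty excluded. Conditions (D) and (G) are used only where stated.
\begin{itemize}
\item[\bf(H)] $\phi$ is even and continuous, $\phi(0)=0$ and $\phi\not\equiv0$. It is nondecreasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$.
\item[\bf(D)] $\phi$ is definable in an o-minimal expansion of the real field.
\item[\bf(G)] $\phi(t)\le Ct^\gamma$ on $[0,1]$ for some $C,\gamma>0$.
\end{itemize}
All three hold for the following penalties, where $\lambda>0$ and the derivatives are given for $t>0$:
\[
\begin{array}{lll}
\ell^\tau: & \phi(t)=\lambda|t|^\tau, & 0<\tau\le1,\\[2pt]
\text{SCAD}: & \phi'(t)=\min\{\lambda,(\lambda\tau-t)_+/(\tau-1)\}, & \tau>1,\\[2pt]
\text{MCP}: & \phi'(t)=(\lambda-t/\tau)_+, & \tau>1.
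\end{array}
\]
Indeed, semialgebraic functions, $\exp$, $\log$ and real powers are definable in one o-minimal structure \cite{Wil}. We use the following standard facts \cite{DM}. Sets and functions described by first order formulas in definable data are definable. A definable subset of $\R$ is a finite union of points and intervals. A definable function on $(0,a)$ is $C^1$, and constant or strictly monotone, on some $(0,a')$ (monotonicity theorem). A definable family of nonempty sets has a definable selection (definable choice).

Set
\[
w(t)=\frac{\phi'(t)}{t}\quad(t>0),\qquad t_0=\inf\{t>0:\phi'(t)=0\}\in(0,\infty].
\]
By (H), $w$ is continuous and nonincreasing. It is positive on $(0,t_0)$ and zero on $[t_0,\infty)$. For $0<\eps<t_0$ the regularization of \cite{GK} is
\[
J_\eps(x)=\frac12|Ax-b|_2^2+\sum_{i=1}^r\psi_\eps((\Lambda x)_i),\qquad
\psi_\eps(t)=\begin{cases}h(\eps)+\frac12w(\eps)t^2,&|t|\le\eps,\\ \phi(t),&|t|\ge\eps,\end{cases}
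\]
where $h(\eps)=\phi(\eps)-\frac12\eps\phi'(\eps)$. Concavity gives $0<h(\eps)\le\phi(\eps)$. We disregard $\eps\ge t_0$, since $J_\eps$ is then the least squares term plus a constant. We have
\[
\psi_\eps'(t)=w_\eps(t)\,t,\quad w_\eps(t):=w(\max\{\eps,|t|\}),\qquad
\psi_\eps(t)-\phi(t)=\int_{|t|}^\infty s\,(w(s)-w(\eps))_+\,ds .
\]
The last integrand is nondecreasing in $\eps$, and $\psi_\eps(0)=h(\eps)$. Hence
\begin{equation}\label{epsmon}
0\le J_\eps-J\le r\,h(\eps),\qquad 0\le J_\eps-J_{\eps'}\le r\,(h(\eps)-h(\eps'))\quad\text{for }0<\eps'\le\eps .
\end{equation}
With $W(x,\eps)=\operatorname{diag}\big(w_\eps((\Lambda x)_i)\big)$ and $H(x,\eps)=A^*A+\Lambda^*W(x,\eps)\Lambda$, the optimality condition for $J_\eps$ reads
\begin{equation}\label{opt}
\nabla J_\eps(x)=H(x,\eps)x-A^*b=0 .
\end{equation}
We call $x$ \emph{stationary for $J$} if, with $y=\Lambda x$, there is $p\in\R^r$ such that
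\begin{equation}\label{stat}
A^*(Ax-b)+\Lambda^*p=0,\qquad p_i=\phi'(y_i)\ \text{ if }y_i\ne0,\qquad |p_i|\le\phi'(0^+)\ \text{ if }y_i=0 .
\end{equation}
Here $\phi'(0^+)=\infty$ is allowed. At such a point all one-sided directional derivatives of $J$ are nonnegative.

\subsection{Existence}\label{ssex}
Let $B=\binom{A}{\Lambda}$. A maximum over the empty set is understood to be $0$.

\begin{lem}\label{lemsign}
There is $\chi\ge1$, depending only on $B$, such that for all $z\in\Rg B$ and $q\in\Ker B^*$
\[
\max\{|z_j|:\ q_j\ne0\}\le\chi\max\{|z_j|:\ q_j\ne0,\ q_jz_j\le0\}.
\]
\end{lem}

\begin{proof}
For each of the finitely many sign patterns in $\{-,0,+\}^{m+r}$ that occur in $\Ker B^*\setminus\{0\}$, fix one vector $\hat q\in\Ker B^*$ with this pattern. If $q\neq 0$ has the pattern of $\hat q$, then $(\hat q,z)=0$ gives
\[
\sum_{q_jz_j>0}|\hat q_j||z_j|=\sum_{q_jz_j<0}|\hat q_j||z_j| .
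\]
Take for $\chi$ the largest of $1$ and the numbers $|\hat q|_1/\min\{|\hat q_j|:\hat q_j\ne0\}$.
\end{proof}

For $S\subset\{1,\dots,r\}$ let $U_S=\Rg A^*+\operatorname{span}\{\Lambda^*e_i:i\in S\}$, and let $Q_S$ be the orthogonal projection onto $U_S$. By equivalence of norms on these finitely many spaces, there is $C_0$ with
\begin{equation}\label{norm}
|Q_Sx|_2\le C_0\max\Big\{|Ax|_\infty,\ \max_{i\in S}|(\Lambda x)_i|\Big\}\qquad\text{for all }x\text{ and }S.
\end{equation}
Let $W=\operatorname{diag}(w_i)\ge0$ and $S=\{i:w_i>0\}$. The matrix $A^*A+\Lambda^*W\Lambda$ has range $U_S$. Therefore the solutions of
\begin{equation}\label{wls}
(A^*A+\Lambda^*W\Lambda)x=A^*b
\end{equation}
form a nonempty translate of $U_S^\perp$.

\begin{lem}[\cite{Dik,Ste,Tod}]\label{lemwls}
Every solution of \eqref{wls} satisfies $|Q_Sx|_2\le M_0:=C_0\chi|b|_\infty$.
\end{lem}

\begin{proof}
Take $z=Bx$ and $q=(Ax-b,W\Lambda x)\in\Ker B^*$. In a row of $\Lambda$, $q_j\ne0$ implies $q_jz_j>0$. In a row of $A$, $q_jz_j\le0$ implies $|z_j|\le|b_j|$. By Lemma \ref{lemsign}, $|z_j|\le\chi|b|_\infty$ whenever $q_j\ne0$. If $q_j=0$, then $z_j=b_j$ in a row of $A$, and $z_j=0$ in a row of $\Lambda$ with positive weight. Now apply \eqref{norm}.
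\end{proof}

Given $x$ and $\eps$, let $x^+$ solve \eqref{wls} with $W=W(x,\eps)$, and put $y=\Lambda x$, $y^+=\Lambda x^+$. The point $x^+$ minimizes the quadratic $\xi\mapsto\frac12|A\xi-b|_2^2+\frac12(W\Lambda\xi,\Lambda\xi)$. Expanding it around $x^+$ and using $\psi_\eps'(t)=w_\eps(t)t$, we obtain
\begin{equation}\label{energy}
J_\eps(x)-J_\eps(x^+)=\frac12|A(x^+-x)|_2^2+\sum_{i=1}^r\Big(\frac{w_i}{2}(y_i^+-y_i)^2+g_i\Big),
\end{equation}
where
\[
g_i=\int_{|y_i^+|}^{|y_i|}t\,(w_\eps(t)-w_i)\,dt\ge0 .
\]
The sign of $g_i$ follows from $w_i=w_\eps(|y_i|)$ and the monotonicity of $w_\eps$ on $[0,\infty)$.

\begin{theorem}
Under {\rm(H)}, the functionals $J$ and $J_\eps$ have global minimizers in the ball $|x|_2\le M_0$.
\end{theorem}

\begin{proof}
For any $x$ and $\eps$ choose the solution $x^+$ lying in $U_S$. Then $|x^+|_2\le M_0$ and
\[
J(x^+)\le J_\eps(x^+)\le J_\eps(x)\le J(x)+r\phi(\eps).
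\]
Since $\eps$ is arbitrary, each functional has the same infimum on the ball as on $\R^n$.
\end{proof}

Existence without coercivity is known for $\Lambda=I$ and the usual penalties \cite{HJJ}. What matters below is that the same bound also controls the iterates.

\subsection{The monotone algorithm}\label{ssmon}
Let $x^0\in\R^n$ and $t_0>\eps_0\ge\eps_1\ge\dots>0$. The parameters may be chosen in the course of the iteration. With $H_k=H(x^k,\eps_k)$, the scheme is
\begin{equation}\label{iter}
x^{k+1}\ \text{ is the solution of }\ H_kx=A^*b\ \text{ nearest to }x^k .
\end{equation}
Under the hypotheses of \cite{GK} the matrix $H_k$ is invertible, and \eqref{iter} is their iteration. In general some selection is necessary, since the solution set may be unbounded. We write
\[
y^k=\Lambda x^k,\quad d^k=x^{k+1}-x^k,\quad W_k=W(x^k,\eps_k)=\operatorname{diag}(w_i^k),\quad S_k=\{i:w_i^k>0\},
\]
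as well as $U_k=U_{S_k}$, $Q_k=Q_{S_k}$ and
\[
J_k=J_{\eps_k}(x^k),\qquad\Delta_k=J_{\eps_k}(x^k)-J_{\eps_k}(x^{k+1}).
\]
By \eqref{iter},
\begin{equation}\label{basic}
d^k\in U_k,\qquad H_kd^k=-\nabla J_{\eps_k}(x^k),\qquad q^k:=(Ax^{k+1}-b,\,W_ky^{k+1})\in\Ker B^* .
\end{equation}
By \eqref{epsmon} and \eqref{energy},
\begin{equation}\label{desc}
J_k-J_{k+1}\ge\Delta_k\ge\tfrac12(H_kd^k,d^k).
\end{equation}
Hence $J_k$ decreases to a limit $J_\infty\ge0$, and $\sum_k\Delta_k<\infty$. From now on $C$ denotes constants independent of $k$.

\begin{lem}\label{lembdd}
The sequence $\{x^k\}$ is bounded.
\end{lem}

\begin{proof}
By Lemma \ref{lemwls}, $|Q_kx^{k+1}|_2\le M_0$, and so $Ax^{k+1}=AQ_kx^{k+1}$ is bounded. If $t_0=\infty$, all $Q_k$ coincide, and $|Q_kx^k|_2\le M_0$ for $k\ge1$. If $t_0<\infty$, then $|y_i^k|<t_0$ for $i\in S_k$, and \eqref{norm} bounds $Q_kx^k$. Thus for some $M$
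\[
|Q_kx^k|_2\le M,\qquad|Q_kx^{k+1}|_2\le M\qquad\text{for all }k .
\]
There are finitely many spaces $U_S$. So there is $c_*\ge1$ such that, whenever $V$ is a sum of some of them, the orthogonal projection $P_V$ satisfies $|P_V\xi|_2\le c_*\max|Q_S\xi|_2$, the maximum being over the summands.

We claim that there are constants $D_0\le\dots\le D_n$ such that
\[
|x^l-x^a|_2\le D_j\qquad\text{whenever }a\le l\text{ and }\dim(U_a+\dots+U_{l-1})\le j .
\]
Since $d^k\in U_k$, we can take $D_0=0$. Suppose that $D_{j-1}$ is known and that $V=U_a+\dots+U_{l-1}$ has dimension $j$. Let $c\ge a$ be the least index with $U_a+\dots+U_c=V$. For $a\le k\le c$ we have $|x^k-x^a|_2\le D_{j-1}$, hence $|Q_kx^a|_2\le M+D_{j-1}$. It follows that $|P_Vx^a|_2\le c_*(M+D_{j-1})$.

Likewise, let $c'<l$ be the largest index with $U_{c'}+\dots+U_{l-1}=V$. For $c'\le k<l$ we have $|x^l-x^{k+1}|_2\le D_{j-1}$, and so $|P_Vx^l|_2\le c_*(M+D_{j-1})$. As $x^l-x^a\in V$, the claim holds with $D_j=2c_*(M+D_{j-1})$. In particular $|x^l-x^0|_2\le D_n$ for all $l$.
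\end{proof}

Inequality \eqref{desc} says little about components with small weights. The next lemma makes up for this.

\begin{lem}\label{lemstep}
We have $d^k\to0$. For SCAD and MCP, moreover, $|d^k|_2^2\le C\Delta_k$.
\end{lem}

\begin{proof}
Let $u_k=\max_{i\in S_k}(|y_i^k|-|y_i^{k+1}|)_+$. Apply Lemma \ref{lemsign} to $z=Bd^k$ and $q=q^k$. Let $i\in S_k$, and suppose that in the corresponding row $q_jz_j\le0$; this includes the case $q_j=0$. Then $y_i^{k+1}(y_i^{k+1}-y_i^k)\le0$, so $y_i^{k+1}$ lies between $0$ and $y_i^k$, and $|y_i^{k+1}-y_i^k|\le u_k$. Hence $|y_i^{k+1}-y_i^k|\le\chi\max\{|Ad^k|_\infty,u_k\}$ for all $i\in S_k$. Since $d^k\in U_k$, \eqref{norm} and \eqref{desc} give
\begin{equation}\label{stepu}
|d^k|_2\le C\big(\Delta_k^{1/2}+u_k\big).
\end{equation}

Suppose $u=u_k>0$, let $i$ attain the maximum, and put $a=|y_i^{k+1}|$ and $c=|y_i^k|=a+u$. Let $T=t_0$ if $t_0<\infty$; otherwise let $T$ be a bound for all $|y^k|_\infty$. Then $u\le c\le T$. By \eqref{energy},
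\begin{align*}
\Delta_k&\ge\int_a^c\big[w_i^k(t-a)+t\,(w_{\eps_k}(t)-w_i^k)\big]dt\\
&\ge\int_a^c(t-a)\,w_{\eps_k}(t)\,dt\ \ge\ \frac{u^2}{8}\,w_{\eps_0}\Big(T-\frac u2\Big).
\end{align*}
The right-hand side is a positive nondecreasing function of $u\in(0,T]$. Since $\Delta_k\to0$, we get $u_k\to0$, and hence $d^k\to0$.

For SCAD and MCP we have $t_0=\lambda\tau$, and $w'\le-\kappa:=-\lambda/t_0^2$ on $(0,t_0)$ except at one point at most. Put $t_1=(\eps_0+t_0)/2$. If $c\le t_1$, then $\Delta_k\ge\frac12w(t_1)u^2$. If $c>t_1$, let $v=\min\{u,t_1-\eps_0\}$, so that $v\ge u(t_1-\eps_0)/t_0$. The interval $[c-v,c]$ lies in $[a,c]\cap[\eps_0,t_0]$, and therefore
\[
\Delta_k\ge g_i\ge\int_{c-v}^c\eps_0\,\kappa\,(c-t)\,dt=\tfrac12\eps_0\kappa v^2 .
\]
In both cases $u_k^2\le C\Delta_k$, and \eqref{stepu} completes the proof.
\end{proof}

\begin{theorem}\label{thmmon}
Assume {\rm(H)}. The sequence \eqref{iter} is bounded and $x^{k+1}-x^k\to0$. At each step $J_{k+1}<J_k$, unless $x^{k+1}=x^k$, in which case $x^k$ solves \eqref{opt} with $\eps=\eps_k$. If $\eps_k=\eps$ for all large $k$, then $\nabla J_\eps(x^k)\to0$ and every cluster point solves \eqref{opt}.
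\end{theorem}

\begin{proof}
The first assertion is contained in Lemmas \ref{lembdd} and \ref{lemstep}. The second follows from \eqref{basic} and \eqref{desc}, because $H_k$ is positive definite on $U_k$. For fixed $\eps$ the matrices $H_k$ are bounded, so $\nabla J_\eps(x^k)=-H_kd^k\to0$. Finally, $\nabla J_\eps$ is continuous.
\end{proof}

\subsection{Convergence of the whole sequence}\label{ssconv}
We consider two regimes.
\begin{itemize}
\item[\bf(F)] \emph{Fixed regularization:} $\eps_k=\eps_0$ for all $k$.
\item[\bf(C)] \emph{Continuation:} (G) holds, $\eps_k\to0$, and for some $\theta\in(0,1)$
\begin{equation}\label{sched}
\sum_{k\in K}\phi(\eps_k)^\theta<\infty,\qquad\text{where }K=\{k:\ \Delta_k\le\phi(\eps_k)^{2\theta}\}.
\end{equation}
\end{itemize}
Condition \eqref{sched} counts only the steps that make little progress. Section \ref{sec3} gives simple ways to enforce it.

\begin{lem}\label{lemKL}
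Assume {\rm(H)}, {\rm(D)}, and either {\rm(F)} or {\rm(C)}. Then $\sum_k\Delta_k^{1/2}<\infty$.
\end{lem}

\begin{proof}
Put $\rho_k=J_k-J_\infty$. If some $\rho_k$ vanishes, then $\Delta_l=0$ for $l\ge k$. So we may assume that $\rho_k>0$ for all $k$.

Let $X$ be a closed ball containing the iterates, and let $R$ bound $|\Lambda x|_\infty$ on $X$. In case (F) set $E=\{\eps_0\}$ and $e(\eps)=0$. In case (C) set $E=(0,\eps_0]$ and $e(\eps)=h(\eps)^{\vartheta}$, with a rational $\vartheta\in[\theta,1)$. Define $\sigma(x,\eps)=(Hd,d)^{1/2}$, where $H=H(x,\eps)$ and $d$ is any solution of $Hd=-\nabla J_\eps(x)$. The functions $\sigma$, $e$ and $(x,\eps)\mapsto J_\eps(x)$ are definable. By the Cauchy--Schwarz inequality and \eqref{desc},
\begin{equation}\label{cs}
|(\nabla J_\eps(x),\xi)|\le\sigma(x,\eps)\,(H\xi,\xi)^{1/2}\quad(\xi\in\R^n),\qquad\sigma(x^k,\eps_k)\le(2\Delta_k)^{1/2}.
\end{equation}

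\emph{Step 1: a KL inequality.} Let
\[
\mu(\rho)=\inf\{\sigma(x,\eps)+e(\eps):\ (x,\eps)\in X\times E,\ J_\eps(x)=J_\infty+\rho\}.
\]
The set of $\rho>0$ for which this level set is nonempty is definable and contains all $\rho_k$. Hence it contains an interval $(0,\rho_*)$. We shrink $\rho_*$ as needed. By the monotonicity theorem, $\mu$ is continuous and monotone on $(0,\rho_*)$, and either positive or identically zero. Put $\tilde\mu=2\mu$ in the first case and $\tilde\mu(\rho)=\rho$ in the second. Definable choice gives a curve $(x(\rho),\eps(\rho))$ in $X\times E$ along which
\[
J_{\eps(\rho)}(x(\rho))=J_\infty+\rho,\qquad\sigma+e\le\tilde\mu(\rho).
\]
We may assume that $x(\rho)$, $\eps(\rho)$ and $\bar h(\rho)=h(\eps(\rho))$ are $C^1$. We may also assume that $\bar h$ and each component of $Ax(\rho)$ and of $y(\rho)=\Lambda x(\rho)$ is constant or strictly monotone. Differentiating the level identity, and using \eqref{epsmon} for the variation in $\eps$ and \eqref{cs} for the variation in $x$, we find
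\[
1\le\sigma\,(Hx',x')^{1/2}+r|\bar h'|\le(\sigma+e)\,\ell,
\]
where
\[
\ell=|Ax'|_1+\sum_{i=1}^r w_{\eps(\rho)}(y_i)^{1/2}|y_i'|+r\,\bar h^{-\vartheta}|\bar h'| .
\]
In case (F) the last term is zero.

The function $\ell$ is integrable on $(0,\rho_*)$. For the first term this holds because the components of $Ax(\rho)$ are monotone and bounded. The last term has integral at most $r\,h(\eps_0)^{1-\vartheta}/(1-\vartheta)$. In case (F) the middle terms are bounded by $w(\eps_0)^{1/2}|y_i'|$. In case (C) each of them has integral at most $2\int_0^Rw(t)^{1/2}dt$, which is finite because $w(t)\le\phi(t)/t^2\le Ct^{\gamma-2}$ on $(0,1]$.

Thus $1/\tilde\mu\le\ell$ is integrable. This excludes the second case, so $\mu>0$ and $1/\mu$ is integrable near $0$. If $\mu$ is decreasing, we replace it by a positive constant lower bound near $0$. In either case we have a nondecreasing $\mu>0$ for which $\Gamma(\rho)=\int_0^\rho ds/\mu(s)$ is finite and
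\[
\mu(\rho_k)\le(2\Delta_k)^{1/2}+e(\eps_k)\qquad\text{for large }k.
\]

\emph{Step 2: summation.} For large $k$,
\[
\Gamma(\rho_k)-\Gamma(\rho_{k+1})\ge\frac{\rho_k-\rho_{k+1}}{\mu(\rho_k)}\ge\frac{\Delta_k}{(2\Delta_k)^{1/2}+e(\eps_k)} .
\]
In case (F) the claim follows by telescoping. In case (C) we have $e(\eps_k)\le\phi(\eps_k)^\theta$ for large $k$. For large $k\notin K$ the right-hand side is therefore at least $\Delta_k^{1/2}/(1+\sqrt2)$, and these terms are summable by telescoping. The terms with $k\in K$ are summable by \eqref{sched}.
\end{proof}

For SCAD and MCP, Lemmas \ref{lemstep} and \ref{lemKL} already give finite length. If $\phi'$ vanishes to higher order at $t_0$, the estimates in Lemma \ref{lemstep} are too weak. We then compare two consecutive normal equations, and bound each step by the \emph{following} one.

\begin{lem}\label{lemlength}
Assume {\rm(H)} and {\rm(D)}. If $\sum_k\Delta_k^{1/2}<\infty$, then $\sum_k|d^k|_2<\infty$.
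\end{lem}

\begin{proof}
Write $\delta^k=y^{k+1}-y^k$. Call an index $i$ \emph{inner} if $\liminf_k|y_i^k|<t_0$, and \emph{outer} otherwise.

\emph{Step 1: inner indices.} Let $i$ be inner, and choose $t_1,t_2$ with
\[
\max\{\eps_0,\liminf_k|y_i^k|\}<t_1<t_2<t_0 .
\]
Whenever $|y_i^k|\le t_2$, \eqref{desc} gives $|\delta_i^k|\le(2\Delta_k/w(t_2))^{1/2}$. Choose $k_0$ such that $|y_i^{k_0}|\le t_1$ and the sum of these bounds over $k\ge k_0$ is less than $t_2-t_1$. By induction, $|y_i^k|\le t_2$ for all $k\ge k_0$. Consequently
\[
a_k:=|Ad^k|_\infty+\max_{i\text{ inner}}|\delta_i^k|\qquad\text{satisfies}\qquad\sum_ka_k<\infty .
\]
If there is no outer index, then $|d^k|_2\le C_0a_k$ by \eqref{norm}, and we are done. So assume that there is one. By Lemma \ref{lembdd}, $t_0<\infty$.

\emph{Step 2: outer indices.} Fix $\eta>0$. We claim that for large $k$, every outer $i$ with $w_i^k+w_i^{k+1}>0$ satisfies
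\begin{equation}\label{dich}
|\delta_i^k|\le\eta|\delta_i^{k+1}|\qquad\text{or}\qquad\big(w_i^ky_i^{k+1}-w_i^{k+1}y_i^{k+2}\big)\,\delta_i^k>0 .
\end{equation}
By the monotonicity theorem, $-(\log w)'$ exists and is monotone just to the left of $t_0$. Since $\log w(t)\to-\infty$ as $t\uparrow t_0$, this derivative tends to $+\infty$. Choose $t_*\in(\max\{\eps_0,t_0/2\},t_0)$ such that
\[
-(\log w)'\ge L:=\frac{2}{\eta t_0}\qquad\text{on }(t_*,t_0).
\]
For large $k$ we have $|y_i^k|>t_*$, so $w_i^k=w(|y_i^k|)$. The sign of $y_i^k$ is eventually constant, because $d^k\to0$. By symmetry we may take it to be positive.

Put $s_j=y_i^{k+j}$ for $j=0,1,2$, and suppose that $|s_1-s_0|>\eta|s_2-s_1|$. We must show that $w(s_0)s_1-w(s_1)s_2$ has the strict sign of $s_1-s_0$. If $w(s_0)>0=w(s_1)$, then $s_0<t_0\le s_1$ and both quantities are positive. If $w(s_0)=0<w(s_1)$, both are negative. If both weights are positive, then $s_0,s_1\in(t_*,t_0)$. Hence $\log w(s_0)-\log w(s_1)$ has the sign of $s_1-s_0$, and
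\[
|\log w(s_0)-\log w(s_1)|\ge L|s_1-s_0|>\frac2{t_0}|s_2-s_1|\ge|\log s_2-\log s_1| .
\]
So $\log(w(s_0)s_1)-\log(w(s_1)s_2)$ has the sign of $s_1-s_0$ as well. This proves \eqref{dich}.

\emph{Step 3: a backward recursion.} Apply Lemma \ref{lemsign} to $z=Bd^k$ and $q=q^k-q^{k+1}\in\Ker B^*$. In the rows of $A$ and in the inner rows we have $|z_j|\le a_k$. An outer row with $q_j\ne0$ has $w_i^k+w_i^{k+1}>0$; if also $q_jz_j\le0$, then $|z_j|\le\eta|\delta^{k+1}|_\infty$ by \eqref{dich}. Therefore
\[
|z_j|\le\chi\big(a_k+\eta|\delta^{k+1}|_\infty\big)
\]
in every row with $q_j\ne0$. By \eqref{dich}, the same bound holds in the outer rows with $i\in S_k$ and $q_j=0$. It thus holds in all rows of $A$ and all rows indexed by $S_k$.

Choose $\eta$ so that $C_0\chi\eta\|\Lambda\|\le\frac12$. Then \eqref{norm} yields
\[
|d^k|_2\le C_0\chi\,a_k+\tfrac12|d^{k+1}|_2\qquad\text{for all }k\ge k_1,
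\]
with some $k_1$. Summing over $k_1\le k\le N$ gives
\[
\sum_{k=k_1}^N|d^k|_2\le2C_0\chi\sum_ka_k+|d^{N+1}|_2 .
\]
The right-hand side is bounded in $N$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmmain}
Assume {\rm(H)} and {\rm(D)}. Let $A$, $\Lambda$, $b$ and $x^0$ be arbitrary, and let $\{x^k\}$ be generated by \eqref{iter}. In both regimes {\rm(F)} and {\rm(C)},
\[
\sum_{k=0}^\infty|x^{k+1}-x^k|_2<\infty ,
\]
so that $x^k$ converges to a point $\bar x$. Moreover:
\begin{itemize}
\item[(i)] In regime {\rm(F)}, $\bar x$ solves \eqref{opt}. For SCAD and MCP there are $C>0$ and $\zeta\in(0,1)$ such that $|x^k-\bar x|_2\le C\zeta^k$ for all $k$.
\item[(ii)] In regime {\rm(C)}, $\bar x$ is stationary for $J$ provided that at least one of the following holds:
\[
\phi'(0^+)=\infty,\qquad\liminf_k|\nabla J_{\eps_k}(x^k)|_2=0,\qquad\sum_k\eps_k^{1/2}=\infty .
\]
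\end{itemize}
\end{theorem}

\begin{proof}
Finite length follows from Lemmas \ref{lemKL} and \ref{lemlength}. We note that, by \eqref{basic} and \eqref{desc},
\begin{equation}\label{grad}
|\nabla J_{\eps_k}(x^k)|_2^2\le\|H_k\|\,(H_kd^k,d^k)\le C\,w(\eps_k)\,\Delta_k .
\end{equation}

(i) Let $\eps=\eps_0$. The limit solves \eqref{opt} by Theorem \ref{thmmon}. For the rate we use that a piecewise quadratic $C^1$ function has KL exponent $\frac12$ (compare \cite{LP}), and we include the argument.

For SCAD and MCP, $\psi_\eps$ is $C^1$ with finitely many quadratic pieces, and $\nabla J_\eps(\bar x)=0$. So $\R^n$ is covered by finitely many closed polyhedral cones with nonempty interior, on each of which, for small $\xi$,
\[
J_\eps(\bar x+\xi)-J_\eps(\bar x)=\tfrac12(N\xi,\xi),\qquad\nabla J_\eps(\bar x+\xi)=N\xi,
\]
with a symmetric matrix $N$ depending on the cone. If $N^\dagger$ is its pseudoinverse, then $(N\xi,\xi)\le\|N^\dagger\|\,|N\xi|_2^2$. Together with \eqref{grad}, this gives
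\[
J_k-J_\infty\le C\Delta_k=C(J_k-J_{k+1})\qquad\text{for large }k .
\]
Hence $J_k-J_\infty$ and $\Delta_k$ decay geometrically. By Lemma \ref{lemstep} so does $|d^k|_2$, and the rate follows by summation.

(ii) Let $\bar y=\Lambda\bar x$ and $I=\{i:\bar y_i=0\}$. For $i\notin I$, both $w_i^ky_i^k$ and $w_i^ky_i^{k+1}$ tend to $\phi'(\bar y_i)$. By \eqref{basic},
\[
A^*(Ax^{k+1}-b)+\sum_{i\notin I}w_i^ky_i^{k+1}\Lambda^*e_i\in\operatorname{span}\{\Lambda^*e_i:i\in I\}.
\]
This subspace is closed, so the inclusion passes to the limit. If $\phi'(0^+)=\infty$, the result is \eqref{stat}.

Now let $\phi'(0^+)<\infty$. Then \eqref{grad} gives
\begin{equation}\label{grad2}
|\nabla J_{\eps_k}(x^k)|_2^2\le C\Delta_k/\eps_k .
\end{equation}
If $\sum_k\eps_k^{1/2}=\infty$, then Lemma \ref{lemKL} forces $\liminf_k\Delta_k/\eps_k=0$. So under either of the two remaining conditions,
\[
\nabla J_{\eps_k}(x^k)=A^*(Ax^k-b)+\Lambda^*W_ky^k\to0
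\]
along a subsequence. Since $|w_i^ky_i^k|\le\phi'(\max\{\eps_k,|y_i^k|\})\le\phi'(0^+)$, a further subsequence of $W_ky^k$ converges to some $p$. This $p$ satisfies \eqref{stat}.
\end{proof}

\section{Algorithm and continuation strategies}\label{sec3}

Algorithm 1 of \cite{GK} iterates with fixed $\eps$ until a stopping test is met, and then reduces $\eps$. The following version ties the test to $\eps$. It uses only values of $J_\eps$ and needs no information on $A$ or $\Lambda$.

\medskip
\noindent\textbf{Algorithm 1.} Choose $x^0\in\R^n$, $\eps_0\in(0,t_0)$, $\beta\in(0,1)$ and $\theta\in(\frac12,1)$. For $k=0,1,\dots$:
\begin{itemize}
\item[1.] Compute $x^{k+1}$ from \eqref{iter}.
\item[2.] If $J_{\eps_k}(x^k)-J_{\eps_k}(x^{k+1})\le\phi(\eps_k)^{2\theta}$, set $\eps_{k+1}=\beta\eps_k$. Otherwise set $\eps_{k+1}=\eps_k$.
\end{itemize}

\begin{cor}\label{coralg}
Assume {\rm(H)}, {\rm(D)} and {\rm(G)}; for instance, let $\phi$ be the $\ell^\tau$, SCAD or MCP penalty. For all $A$, $\Lambda$, $b$ and $x^0$, the sequence generated by Algorithm 1 has finite length and converges to a stationary point of $J$.
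\end{cor}

\begin{proof}
Since $\Delta_k\to0$, the parameter cannot be eventually constant, so $\eps_k\to0$. The set $K$ in \eqref{sched} consists exactly of the steps at which $\eps_k$ is reduced. The sum in \eqref{sched} is therefore $\sum_j\phi(\beta^j\eps_0)^\theta$, which is finite by (G). Thus we are in regime (C).

If $\phi'(0^+)<\infty$, then $\phi(\eps)\le\phi'(0^+)\eps$. By \eqref{grad2}, $|\nabla J_{\eps_k}(x^k)|_2^2\le C\eps_k^{2\theta-1}\to0$ along $K$. Hence Theorem \ref{thmmain}(ii) applies whether or not $\phi'(0^+)$ is finite.
\end{proof}

\begin{remark}
If $\phi'(0^+)<\infty$, one can keep a residual test as in \cite{GK}. Fix $0<\nu<\frac12$, and reduce $\eps_k$ by the factor $\beta$ exactly when $|\nabla J_{\eps_k}(x^k)|_\infty\le\eps_k^\nu$. By Theorem \ref{thmmon} this happens infinitely often. At all other steps, \eqref{grad2} gives $\Delta_k\ge\eps_k^{1+2\nu}/C$. For $\theta\in(\nu+\frac12,1)$, all large elements of $K$ are therefore reduction steps, and \eqref{sched} holds. By Theorem \ref{thmmain}(ii), the conclusion of Corollary \ref{coralg} remains valid.
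\end{remark}

\begin{remark}
Prescribed schedules are covered as well. Under (D) and (G), any nonincreasing schedule with $\eps_k=O(k^{-\alpha})$ and $\alpha\gamma>1$ satisfies \eqref{sched}, so the iterates converge. For the $\ell^\tau$ penalty with $\tau<1$, the limit is stationary for every such schedule. For SCAD, MCP and $\ell^1$ it is stationary if $\eps_k=\eps_0(k+1)^{-\alpha}$ with $1<\alpha\le2$.
\end{remark}

\section{Conclusions}

The monotone scheme needs neither coercivity nor nonsingular linear systems. For every penalty satisfying (H), its iterates are bounded and its steps tend to zero. For definable penalties the whole sequence converges when $\eps$ is fixed, at a linear rate for SCAD and MCP. Under the mild growth condition (G), Algorithm 1 converges to a stationary point of the original problem.

We do not claim that the limit is a local minimizer, and the constants in the linear rate depend on the data, on $x^0$ and on $\eps$. We have not obtained a rate under continuation. Nor have we determined whether definability or the condition \eqref{sched} can be dropped.

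\end{document}
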